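# Capacity Bounds and High-Power Capacity Region for MIMO-OWC Broadcast Channels With Shot Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the $K$-receiver multiple-input multiple-output (MIMO) optical wireless communication (OWC) broadcast channel with Poisson shot noise and thermal noise, under a total average-power constraint and an optional peak-power constraint. We determine the entire capacity region, up to a gap that vanishes as the power grows, when the stacked channel matrix has full row rank, when every receiver's matrix has full column rank, and for a clustered class containing both cases. No degradedness is assumed. The region is an explicit functional of the receivers' Fisher information matrices. It shows that superposition coding can lose a nonvanishing rate even with one transmit aperture. The same formula holds for receivers that observe many independent samples of smooth finite-alphabet channels, which extends the Jeffreys-prior capacity formula to broadcast channels.

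**Index Terms**—Broadcast channel, capacity region, Fisher information, MIMO, optical communication, Poisson channel.

## I. Introduction

An optical wireless communication (OWC) transmitter modulates the intensities of light-emitting diodes (LEDs), and its receivers measure the incident light with photodetectors (PDs). The usual model adds Gaussian noise of fixed variance to each PD output. However, the variance of shot noise grows with the signal, so at sufficiently high power this model has the wrong pre-log. Moreover, an optical access point normally serves several receivers. This paper addresses the high-power limit when both features are present.

The single-receiver problem is well developed. For fixed-variance Gaussian noise, the high signal-to-noise ratio (SNR) capacity was found for one aperture in [1], and for multiple-input multiple-output (MIMO) channels with a peak constraint in [2]. Yang *et al.* [3] settled full-rank MIMO channels with only an average-power constraint, using nonnegative basis pursuit (NN-BP) to find the cheapest input for each image vector. The scalar high-power capacity is known for Poisson noise [4] and for input-dependent Gaussian noise [5]. More generally, a receiver with many independent observations has an asymptotic capacity governed by the Jeffreys prior, which is proportional to $\sqrt{\det\mathbb J}$ for the Fisher matrix $\mathbb J$ [6], [7].

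Less is known about broadcast channels. The single-LED channel with Gaussian noise was bounded in [8], and its high-SNR region was obtained in [9]. The Gaussian MIMO region under covariance constraints is given in [10]. The converses in [9], [10] rest on Bergmans' use of the entropy power inequality (EPI) [11], which requires additive noise. For Poisson noise, the continuous-time single-LED channel was studied in [12], [13], and superposition coding is optimal there for most parameters. That model has unlimited bandwidth and reduces to binary inputs, so it does not describe symbols carrying many photons.

As far as we know, the high-power region of the discrete-time Poisson broadcast channel has not been determined, even for one LED and two receivers. The channel is generally not degraded. Indeed, which receiver is better depends on the transmitted symbol. We divide the input space into small cells, compare the channel on each cell with a Gaussian MIMO broadcast channel, and account separately for the information in the cell index. The closest related ideas are those for sums of two-receiver broadcast channels [14], [15]. Here the number of receivers is arbitrary, the number of cells diverges, the cells are only approximately Gaussian, and a receiver may see only part of the cell index.

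The contributions are the following.

- *Local Precision Allocation:* A concave matrix program combines the receivers' Fisher matrices, and the shot-noise channel is shown to be locally Gaussian; see Lemmas 1 and 2.
- *Capacity Bounds:* A dithered Marton scheme and a localized converse give matching bounds on every weighted sum rate; see Theorems 1 and 2.
- *High-Power Asymptotics:* The capacity region is determined in Hausdorff distance, with an explicit formula involving the NN-BP cost; see Proposition 1 and Theorem 3.
- *Detector Arrays:* The Jeffreys-prior formula of [6], [7] is extended to any number of receivers for finite-alphabet observations; see Theorem 4.

Sec. II defines the channel, and Sec. III treats the local problem. Secs. IV and V state the capacity results. Sec. VI evaluates them, and Sec. VII concludes. The proofs are in the appendices.

*Notation:* Vectors are boldfaced and matrices are blackboard-bold. We write $\mathsf I$, $\mathsf H$, $\mathsf h$, $\mathsf D$, and $\mathsf E$ for mutual information, entropy, differential entropy, divergence, and expectation. Logarithms are natural. Square roots and squares of vectors are entrywise, $\preceq$ is the semidefinite order, and $X_{1:k}=(X_1,\dots,X_k)$. A superscript $N$ denotes $N$ channel uses. Terms with coefficient zero are omitted from all sums.

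## II. Channel Model

A transmitter with $n_{\rm T}$ LEDs sends independent messages $W_1,\dots,W_K$ to $K$ receivers. It emits the intensity vector $\mathcal E\mathbf x$, where $\mathcal E$ is the power budget. Each codeword satisfies
$$
\mathbf x_t\in\mathcal X=\{\mathbf x\in\mathfrak R_+^{n_{\rm T}}:\|\mathbf x\|_\infty\le \mathsf a\},\qquad \frac1N\sum_{t=1}^N\|\mathbf x_t\|_1\le1, \tag{1}
$$
with $\mathsf a\in(0,\infty]$ fixed. The choice $\mathsf a=\infty$ is the constraint of [3]. A random input is *feasible* if $\mathbf X\in\mathcal X$ and $\mathsf E\|\mathbf X\|_1\le1$.

Receiver $k$ has $n_k$ PDs and a channel matrix $\mathbb H_k\in\mathfrak R_+^{n_k\times n_{\rm T}}$ with no zero row. Its $i$th PD outputs
$$
Y_{k,i}=P_{k,i}+\sqrt{\mathcal E s_{k,i}}\,Z_{k,i}+Z^0_{k,i},\qquad P_{k,i}\sim{\rm Poi}\big(\mathcal E([\mathbb H_k\mathbf x]_i+b_{k,i})\big). \tag{2}
$$
Here $b_{k,i},s_{k,i}\ge0$, the variable $Z_{k,i}$ is standard Gaussian, and $Z^0_{k,i}$ has a fixed law with finite variance. Given the inputs, all these variables are independent across PDs and time.

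Put $\boldsymbol\beta_k=\mathbf b_k+\mathbf s_k$. Increasing the power with fixed dark current and thermal noise corresponds to $\boldsymbol\beta_k=\mathbf 0$. Lengthening the symbols at a fixed signal-to-background ratio corresponds to positive $\boldsymbol\beta_k$.

Let $\mathcal C(\mathcal E)$ be the capacity region under average error probability. It is determined by the weighted sum capacities
$$
\mathsf C_{\boldsymbol\mu}(\mathcal E)=\max_{\mathbf R\in\mathcal C(\mathcal E)}\boldsymbol\mu^{\mathsf T}\mathbf R,\qquad \boldsymbol\mu\in\mathfrak R_+^K .
$$
For unit weights we write $\mathsf C_{\rm sum}$. Two configurations are of main interest.

- *Case I:* The matrix $\mathbb H$ obtained by stacking all the $\mathbb H_k$ has full row rank. This is generic when $n_{\rm T}\ge\sum_k n_k$.
- *Case II:* Every $\mathbb H_k$ has full column rank. This is generic when $n_{\rm T}\le\min_k n_k$.

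We treat both under the following assumption. The receivers are partitioned into $L$ *clusters*, and
$$
\mathbb H_k=\mathbb F_k\mathbb A_\ell\quad\text{for every } k\text{ in cluster }\ell. \tag{3}
$$
Each $\mathbb F_k\in\mathfrak R_+^{n_k\times d_\ell}$ has full column rank, and the stack $\mathbb A$ of the matrices $\mathbb A_\ell\in\mathfrak R_+^{d_\ell\times n_{\rm T}}$ has full row rank. Case I has singleton clusters with $\mathbb F_k=\mathbb I$. Case II has one cluster with $\mathbb A=\mathbb I$. Every single-LED channel satisfies (3), as does every channel with two single-PD receivers.

The image vector is $\bar{\mathbf x}=\mathbb A\mathbf x$, with blocks $\bar{\mathbf x}_\ell=\mathbb A_\ell\mathbf x$. For $k$ in cluster $\ell$ and $\bar{\mathbf x}_\ell\in(0,\infty)^{d_\ell}$, define
$$
\mathbb J_k(\bar{\mathbf x}_\ell)=\mathbb F_k^{\mathsf T}\operatorname{diag}(\mathbb F_k\bar{\mathbf x}_\ell+\boldsymbol\beta_k)^{-1}\mathbb F_k\succ0. \tag{4}
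$$
For pure photon counting, $\mathcal E\mathbb J_k$ is exactly the Fisher information of receiver $k$.

## III. Local Precision Allocation

Consider one cluster, with dimension $d$, weights $\mu_1\ge\dots\ge\mu_m\ge\mu_{m+1}=0$, and matrices $\mathbb J_1,\dots,\mathbb J_m\succ0$. Put $\alpha_k=\mu_k-\mu_{k+1}$. An *allocation* is a tuple of $d\times d$ matrices $\mathbb B_k\succeq0$ with $\sum_k\operatorname{tr}(\mathbb J_k^{-1}\mathbb B_k)\le d$. Writing $\mathbb M_k=\mathbb B_1+\dots+\mathbb B_k$, define
$$
G(\boldsymbol\mu;\mathbb J_{1:m})=\max_{\text{allocations}}\ \frac12\sum_{k=1}^m\alpha_k\log\det\mathbb M_k. \tag{5}
$$
This concave program is a high-SNR form of the dual multiple-access problem of [16].

### A. Examples

*Example 1:* With unit weights,
$$
G=\tfrac12\log\det\mathbb J_\vee, \tag{6}
$$
where $\mathbb J_\vee$ has the least determinant among matrices dominating every $\mathbb J_k$. Indeed, by Lemma 1 below, every dominating matrix gives an upper bound on $G$, and the optimal $\mathbb M_m$ is itself dominating. ◆

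*Example 2:* Let $d=1$, $m=2$, $\boldsymbol\mu=(1,\theta)$ with $0\le\theta\le1$, and $v_k=1/\mathbb J_k$. The constraints are $(v_1-v_2)\mathbb M_1+v_2\mathbb M_2\le1$ and $0\le\mathbb M_1\le\mathbb M_2$. If $\theta v_1\le v_2$, then $G=-\frac12\log v_1$. Otherwise,
$$
G=\frac{1-\theta}2\log\frac{1-\theta}{v_1-v_2}+\frac\theta2\log\frac\theta{v_2}.
$$
Under shot noise $v_1$ and $v_2$ depend on the input, so one codeword can visit both regimes. ◆

### B. General Properties

The next two lemmas are proved in Appendix A.

**Lemma 1 (Allocation).**

- *Part I:* The maximum in (5) is attained. The function $G$ is jointly continuous and is nondecreasing in each $\mathbb J_k$. Multiplying all the $\mathbb J_k$ by $t>0$ adds $\frac{\mu_1d}2\log t$ to $G$. If $\mathbb J\succeq\mathbb J_k$ for all $k$, then $G\le\frac{\mu_1}2\log\det\mathbb J$.
- *Part II:* An optimal allocation satisfies
$$
\sum_{j\ge k}\alpha_j\mathbb M_j^{-1}\preceq\mu_1\mathbb J_k^{-1},\qquad k=1,\dots,m. \tag{7}
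$$

A *cell of side $\delta$* is a set of vectors $\bar{\mathbf x}_\ell$ whose square roots form an axis-parallel cube of side $\delta$.

**Lemma 2 (Local Gaussian Behavior).** Let $k$ belong to cluster $\ell$, and let $\mathcal G\subset(0,\infty)^{d_\ell}$ be compact. The following hold as $\mathcal E\to\infty$.

- *Part I:* Some estimator of $\bar{\mathbf x}_\ell$ from $\mathbf Y_k$ has mean-square error matrix $(\mathbb J_k(\bar{\mathbf x}_\ell)^{-1}+o(1))/\mathcal E$, uniformly on $\mathcal G$.
- *Part II:* If $\bar{\mathbf X}_\ell$ lies in any one cell of side at most $\mathcal E^{-1/2}$, then $\mathsf I(\bar{\mathbf X}_\ell;\mathbf Y_k)\le c_1$. The constant is independent of $\mathcal E$ and of the cell.
- *Part III:* Consider a cell of side $\mathcal E^{-1/3}$ containing a point $\mathbf c\in\mathcal G$. For each $\bar{\mathbf x}_\ell$ in the cell, $\mathbf Y_k$ can be coupled with $\widetilde{\mathbf Y}_k\sim\mathcal N(\bar{\mathbf x}_\ell,\mathbb J_k(\mathbf c)^{-1}/\mathcal E)$ so that
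$$
\mathsf I(\bar{\mathbf X}_\ell;\mathbf Y_k\mid\widetilde{\mathbf Y}_k)=o(1), \tag{8}
$$
uniformly over such cells and all input laws on them.

*Remark 1:* A small total-variation error per symbol does not keep the output laws of long codewords close. The quantity in (8) is subadditive over time, so it controls the rate loss at every blocklength. Different continuity estimates serve a similar purpose for interference channels in [17]. ◆

## IV. Main Results

Given $\boldsymbol\mu$, sort the receivers so that $\mu_1\ge\dots\ge\mu_K\ge\mu_{K+1}=0$, and number the clusters in order of first appearance. Let $\omega_\ell$ be the largest weight in cluster $\ell$, with $\omega_{L+1}=0$. Let $G_\ell(\bar{\mathbf x}_\ell)$ be the value of (5) for the weights and the matrices (4) of that cluster. Put
$$
D_{\boldsymbol\mu}=\sum_\ell\omega_\ell d_\ell,\qquad \Delta_{\boldsymbol\mu}(\mathcal E)=\mathsf C_{\boldsymbol\mu}(\mathcal E)-\frac{D_{\boldsymbol\mu}}2\log\frac{\mathcal E}{2\pi e}.
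$$

A feasible input is *regular* if it has compact support in the interior of $\mathcal X$ and $\bar{\mathbf X}$ has a bounded density. Define
$$
\Phi_{\boldsymbol\mu}(\mathbf X)=\sum_{\ell=1}^L\Big[\omega_\ell\,\mathsf h(\bar{\mathbf X}_\ell\mid\bar{\mathbf X}_{1:\ell-1})+\mathsf E\,G_\ell(\bar{\mathbf X}_\ell)\Big],\qquad \Psi(\boldsymbol\mu)=\sup_{\mathbf X\text{ regular}}\Phi_{\boldsymbol\mu}(\mathbf X). \tag{9}
$$
These quantities do not depend on how ties between weights are broken. The next proposition, proved in Appendix B, evaluates the supremum.

**Proposition 1.** Let $\boldsymbol\mu\ne\mathbf 0$. Delete the clusters with $\omega_\ell=0$, together with their rows of $\mathbb A$. On $\mathbb A\mathcal X$, define the NN-BP cost
$$
\rho(\bar{\mathbf x})=\min\{\|\mathbf x\|_1:\mathbf x\in\mathcal X,\ \mathbb A\mathbf x=\bar{\mathbf x}\}.
$$
For $\nu>0$, set $\psi_L=-\nu\rho$ on $\mathbb A\mathcal X$ and $\psi_L=-\infty$ elsewhere. For $\ell=L,\dots,1$, set
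$$
\psi_{\ell-1}(\bar{\mathbf x}_{1:\ell-1})=\omega_\ell\log\int_{(0,\infty)^{d_\ell}}\exp\frac{\psi_\ell(\bar{\mathbf x}_{1:\ell})+G_\ell(\bar{\mathbf x}_\ell)}{\omega_\ell}\,d\bar{\mathbf x}_\ell. \tag{10}
$$
Then $\Psi(\boldsymbol\mu)=\inf_{\nu>0}\{\nu+\psi_0\}$, and this value is finite.

The following theorems are proved in Appendix C. In the first two, $\mathcal E_j\to\infty$ and $\boldsymbol\mu^{(j)}\to\boldsymbol\mu$ are arbitrary sequences. Letting the weights vary is what yields control of the whole boundary.

**Theorem 1 (Lower Bound).** For every regular input,
$$
\liminf_{j\to\infty}\Delta_{\boldsymbol\mu^{(j)}}(\mathcal E_j)\ge\Phi_{\boldsymbol\mu}(\mathbf X).
$$

**Theorem 2 (Upper Bound).**
$$
\limsup_{j\to\infty}\Delta_{\boldsymbol\mu^{(j)}}(\mathcal E_j)\le\Psi(\boldsymbol\mu).
$$

**Theorem 3 (High-Power Asymptotics).** Under (1)–(3), uniformly over $\boldsymbol\mu\in[0,1]^K$,
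$$
\mathsf C_{\boldsymbol\mu}(\mathcal E)=\frac{D_{\boldsymbol\mu}}2\log\frac{\mathcal E}{2\pi e}+\Psi(\boldsymbol\mu)+o(1). \tag{11}
$$
Moreover, the Hausdorff distance between $\mathcal C(\mathcal E)$ and
$$
\mathcal R(\mathcal E)=\Big\{\mathbf R\in\mathfrak R_+^K:\ \boldsymbol\mu^{\mathsf T}\mathbf R\le\frac{D_{\boldsymbol\mu}}2\log\frac{\mathcal E}{2\pi e}+\Psi(\boldsymbol\mu)\ \text{ for all }\boldsymbol\mu\in\mathfrak R_+^K\Big\}
$$
tends to zero as $\mathcal E\to\infty$.

*Remark 2 (Case I):* Here $G_k=-\frac{\mu_k}2\sum_i\log(\bar x_{k,i}+\beta_{k,i})$. Thus (9) is a weighted sum of conditional entropies of the vectors $2\sqrt{\mathbb H_k\mathbf X+\boldsymbol\beta_k}$, as for a deterministic broadcast channel.

Suppose $\mathsf a=\infty$ and all $\boldsymbol\beta_k=\mathbf 0$, and put $n_{\rm R}=\sum_kn_k$. For unit weights, homogeneity gives the minimizer $\nu=n_{\rm R}/2$. By [3, Lemma 1], the image cone is partitioned into subcones generated by square submatrices $\mathbb H_{\mathcal I}$, $\mathcal I\in\mathscr S(\mathbb H)$, on which $\rho(\bar{\mathbf x})=\|\mathbb H_{\mathcal I}^{-1}\bar{\mathbf x}\|_1$. Therefore
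$$
\mathsf C_{\rm sum}=\frac{n_{\rm R}}2\log\frac{\mathcal E}{\pi n_{\rm R}}+\log\sum_{\mathcal I\in\mathscr S(\mathbb H)}|\det\mathbb H_{\mathcal I}|\int_{\mathfrak R_+^{n_{\rm R}}}\frac{e^{-\|\mathbf z\|_1}\,d\mathbf z}{\prod_i\sqrt{[\mathbb H_{\mathcal I}\mathbf z]_i}}+o(1).
$$
Compared with [3], the pre-log is halved and each determinant carries a shot-noise factor. For $\mathbb H=1$, this recovers $\frac12\log\mathcal E+o(1)$ from [4]. ◆

*Remark 3 (Case II):* With $\max_k\mu_k=1$, (11) becomes
$$
\mathsf C_{\boldsymbol\mu}=\frac{n_{\rm T}}2\log\frac{\mathcal E}{2\pi e}+\inf_{\nu>0}\Big\{\nu+\log\int_{\mathcal X}e^{G(\boldsymbol\mu;\mathbb J_{1:K}(\mathbf x))-\nu\|\mathbf x\|_1}d\mathbf x\Big\}+o(1). \tag{12}
$$
The function $e^G$ takes the place of the Jeffreys density. For the sum capacity, it equals $\sqrt{\det\mathbb J_\vee(\mathbf x)}$ by (6). ◆

## V. Extension to Detector Arrays

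Formula (12) is not specific to Poisson noise or to linear intensity maps. Let $\mathsf a<\infty$ and let $\mathcal E$ be an integer. Suppose that in each channel use, receiver $k$ observes $\mathcal E$ independent samples from a law $p_k(\cdot|\mathbf x)$ on a finite alphabet. An example is an array of binary photon detectors, each firing with probability $1-e^{-h_kx-b_k}$, where $h_k,b_k>0$.

**Theorem 4.** Suppose each map $\mathbf x\mapsto p_k(\cdot|\mathbf x)$ is strictly positive and twice continuously differentiable near $\mathcal X$. Suppose also that on $\mathcal X$ it is injective and has a positive definite Fisher matrix $\mathbb J_k(\mathbf x)$. Then (12) holds uniformly in $\boldsymbol\mu$, and the Hausdorff convergence in Theorem 3 holds.

The proof is in Appendix D.

## VI. Numerical Results

### A. One LED

Let $n_{\rm T}=n_k=1$ and $\mathsf a=1$, so that only the peak constraint is active. With gains $h_k$, (12) gives
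$$
\mathsf C_{\rm sum}=\frac12\log\frac{\mathcal E}{2\pi e}+\log\int_0^1\max_k f_k(x)\,dx+o(1),\qquad f_k(x)=\frac{h_k}{\sqrt{h_kx+\beta_k}}.
$$
The capacity of receiver $k$ alone has the same form, with $f_k$ in place of the maximum. Hence the sum capacity exceeds every individual capacity by a positive constant exactly when no $f_k$ dominates all the others.

For example, take $(h_1,\beta_1)=(\frac14,0)$ and $(h_2,\beta_2)=(1,\frac9{16})$. Both functions integrate to one, and they cross at $x=\frac3{16}$. The gain is
$$
\log\Big(\frac52-\frac{3\sqrt3}4\Big)\approx0.183\text{ nats},
$$
equivalent to $1.59$ dB in $\mathcal E$. In superposition coding one receiver decodes both messages, so neither superposition nor time sharing obtains any of this gain.

The supremum of the gain over all numbers of receivers and all parameters is exactly
$$
\log\Big(\frac12+\frac\pi4\Big)\approx0.251\text{ nats}. \tag{13}
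$$
To prove this, put $p=\sqrt{1+\beta_k/h_k}$ and $q=\sqrt{\beta_k/h_k}$. Then
$$
\frac{f_k(x)}{\int_0^1f_k}=\frac{p+q}{2\sqrt{xp^2+(1-x)q^2}}.
$$
For $x<\frac12$, Cauchy–Schwarz bounds this by $1/(2\sqrt{x(1-x)})$, with equality when $q/p=x/(1-x)$. For $x\ge\frac12$, it is at most one and tends to one as $q/p\to1$. This envelope integrates to $\frac\pi4+\frac12$. By monotone convergence, receivers with equal $\int f_k$ and increasingly dense ratios $q/p$ approach (13).

### B. Two LEDs

Let $\mathsf a=\infty$, $\boldsymbol\beta_1=\boldsymbol\beta_2=\mathbf 0$, and
$$
\mathbb H_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\mathbb H_2=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$
Then $\mathbb J_2\mathbf x=3\mathbb J_1\mathbf x$ and
$$
\frac{\det\mathbb J_2}{\det\mathbb J_1}=\frac{9x_1x_2}{(2x_1+x_2)(x_1+2x_2)}\le1.
$$
The eigenvalues of $\mathbb J_1^{-1}\mathbb J_2$ are therefore $3$ and a number at most $\frac13$. Diagonalize both matrices simultaneously and allocate each direction to the better receiver. This meets the bound in Lemma 1, so $\det\mathbb J_\vee=3/(x_1x_2)$. By (12),
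$$
\mathsf C_{\rm sum}=\log\frac{\mathcal E}2+\frac12\log3+o(1).
$$
The better individual capacity is $\log(\mathcal E/2)+o(1)$. The gain arises because receiver 2 resolves the total intensity more finely, while receiver 1 resolves its division between the LEDs more finely.

## VII. Conclusions

For the clustered class (3), the capacity region of the shot-noise MIMO broadcast channel is determined at high power by the Fisher matrices and the NN-BP cost. The same description applies to large finite-alphabet detector arrays.

We have not settled configurations outside (3), such as three generic single-PD receivers served by two LEDs. There the best local allocation can depend on intensities that a receiver cannot observe, and our coding scheme does not apply. We also give no rate for the convergence in (11).

## Appendix A: Derivation of the Local Results

### A. Proof of Lemma 1

The allocations form a compact set. The objective is upper semicontinuous and is finite at $(\mathbb J_1,0,\dots,0)$, so a maximizer exists. Monotonicity and scaling follow from the constraint. Together they give continuity in the $\mathbb J_k$, uniformly over bounded weights.

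Mixing any allocation with a fraction $\theta$ of $(\mathbb J_1,0,\dots,0)$ loses at most $-\frac{\mu_1d}2\log(1-\theta)$. On these mixtures all log-determinants are bounded, so the maximum over them is Lipschitz in $\boldsymbol\mu$. Letting $\theta\to0$ proves continuity in $\boldsymbol\mu$. Mixing instead with a positive definite allocation shows that $G$ is also the supremum over allocations with all $\mathbb B_k\succ0$.

If $\mathbb J$ dominates every $\mathbb J_k$, then $\operatorname{tr}(\mathbb J^{-1}\mathbb M_k)\le d$. The arithmetic–geometric mean inequality gives $\det\mathbb M_k\le\det\mathbb J$, which completes Part I.

For Part II, let $\mathbb N_k$ be the left side of (7). First-order optimality gives, for every allocation $\mathbb B'$,
$$
\sum_k\operatorname{tr}(\mathbb N_k\mathbb B_k')\le\sum_k\operatorname{tr}(\mathbb N_k\mathbb B_k)=\sum_j\alpha_jd=\mu_1d.
$$
For $\mathbf z\ne\mathbf 0$, take $\mathbb B_k'=d\,\mathbf z\mathbf z^{\mathsf T}/(\mathbf z^{\mathsf T}\mathbb J_k^{-1}\mathbf z)$ and all other matrices zero. This yields (7). ∎

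### B. Proof of Lemma 2

We drop the indices $k$ and $\ell$. For a row $\mathbf f^{\mathsf T}$ of $\mathbb F$ and a positive vector $\bar{\mathbf x}$, Cauchy–Schwarz gives
$$
\frac{(\mathbf f^{\mathsf T}\mathbf z)^2}{\mathbf f^{\mathsf T}\bar{\mathbf x}}\le\sum_i\frac{f_iz_i^2}{\bar x_i}. \tag{14}
$$

*Part I.* Subtracting the mean output at zero input and dividing by $\mathcal E$ gives $\mathbf y=\mathbb F\bar{\mathbf x}+\mathbf e$. The error is centered, with covariance $(\operatorname{diag}(\mathbb F\bar{\mathbf x}+\boldsymbol\beta)+o(1))/\mathcal E$, and $\mathcal E\|\mathbf e\|^2$ is uniformly integrable. Let $\check{\mathbf x}$ minimize $\|\mathbf y-\mathbb F\check{\mathbf x}\|$ over $\mathcal G$. Use the estimator $\mathbb L(\check{\mathbf x})\mathbf y$, where
$$
\mathbb L(\mathbf c)=\mathbb J(\mathbf c)^{-1}\mathbb F^{\mathsf T}\operatorname{diag}(\mathbb F\mathbf c+\boldsymbol\beta)^{-1}.
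$$
Since $\mathbb L(\mathbf c)\mathbb F=\mathbb I$, its error is $\mathbb L(\check{\mathbf x})\mathbf e$. The claim follows because $\mathbb L$ is continuous on $\mathcal G$ and $\|\check{\mathbf x}-\bar{\mathbf x}\|=O(\|\mathbf e\|)$.

*Part II.* Let $\bar{\mathbf x}'$ be the upper corner of the cell. Throughout the cell, $(\bar x_i'-\bar x_i)^2/\bar x_i'\le4/\mathcal E$. Also, $\mathsf D({\rm Poi}(p)\|{\rm Poi}(q))\le(p-q)^2/q$. By (14) and data processing, the divergence between the output laws at $\bar{\mathbf x}$ and $\bar{\mathbf x}'$ is at most four times the sum of the entries of $\mathbb F$. This bounds the mutual information.

*Part III.* We first prove a general estimate. Suppose densities $f_x$ and $g_x$ are within total variation $\epsilon\in(0,1)$ for every $x$, and $\Lambda=\int\sup_xf_x<\infty$. Write
$$
f_x=(1-\epsilon)c_x+\epsilon f_x',\qquad g_x=(1-\epsilon)c_x+\epsilon g_x',
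$$
where $c_x$ is the density proportional to $\min(f_x,g_x)$. Draw $B\sim{\rm Bernoulli}(\epsilon)$ independently of $X$. If $B=0$, draw $Y'=Y''$ from $c_X$. Otherwise draw $Y'$ and $Y''$ independently from $f_X'$ and $g_X'$. For every input law,
$$
\mathsf I(X;Y'\mid Y'')\le\mathsf H(B)+\epsilon\,\mathsf I(X;Y'\mid B=1)\le\mathsf H(B)+\epsilon\log(\Lambda/\epsilon). \tag{15}
$$
The last step uses $f_x'\le f_x/\epsilon$ and the auxiliary output density $\sup_xf_x/\Lambda$.

Now put $\delta=\mathcal E^{-1/3}$. For one PD, let $p$ and $q$ be the Poisson means at $\bar{\mathbf x}$ and $\mathbf c$. Both are of order $\mathcal E$, and $p/q=1+O(\delta)$. Let $\Theta$ be independent and uniform on $[-\frac12,\frac12)$. Since $\mathsf H({\rm Poi}(p))=\frac12\log(2\pi ep)+O(1/p)$ [18],
$$
\mathsf D\big(P+\Theta\,\big\|\,\mathcal N(p,q)\big)=\tfrac12\Big(\frac pq-1-\log\frac pq\Big)+O(1/\mathcal E)=O(\delta^2).
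$$

Set $Y'=P+\Theta$ if $s=0$, and $Y'=P+\sqrt{\mathcal Es}\,Z$ if $s>0$. In the latter case, adding $\Theta$ changes the law by $O(\mathcal E^{-1/2})$ in total variation. By Pinsker's inequality, in both cases $Y'$ is within total variation $O(\delta)$ of $Y''\sim\mathcal N(p,q+\mathcal Es)$. The actual output is a function of $Y'$ and independent noise.

Apply (15) to the vector of all PDs. The value $\Lambda$ is polynomial in $\mathcal E$, because $\sum_y\sup_{p\le p_0}e^{-p}p^y/y!\le p_0+2$. Hence (15) is $o(1)$. Finally, the weighted least-squares estimate from $\mathbf Y''$ is sufficient for $\bar{\mathbf x}$ and has the law required of $\widetilde{\mathbf Y}$. This proves (8). ∎

## Appendix B: Proof of Proposition 1

Let $\mathbf U=\sqrt{\bar{\mathbf X}}$ and
$$
\widetilde G_\ell(\mathbf u)=G_\ell(\mathbf u^2)+\omega_\ell\sum_i\log(2u_i).
$$
By (14), $\mathbb J_k\preceq c\operatorname{diag}(\bar{\mathbf x}_\ell)^{-1}$ for a constant $c$. Lemma 1 then gives
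$$
\widetilde G_\ell\le\omega_\ell c_0, \tag{16}
$$
with $c_0$ independent of the weights. A change of variables turns (9) into
$$
\Phi_{\boldsymbol\mu}(\mathbf X)=\sum_\ell(\omega_\ell-\omega_{\ell+1})\,\mathsf h(\mathbf U_{1:\ell})+\sum_\ell\mathsf E\,\widetilde G_\ell(\mathbf U_\ell). \tag{17}
$$
We use (17) to define $\Phi_{\boldsymbol\mu}$ for all inputs with finite mean. Its value is $-\infty$ if an entropy with positive coefficient is $-\infty$, which includes the absence of a density. For feasible inputs, $\mathsf E\|\mathbf U\|^2$ is bounded, so all terms are uniformly bounded above. In particular, $\Psi$ is finite.

**Lemma 3.** Every feasible input satisfies $\Phi_{\boldsymbol\mu}(\mathbf X)\le\Psi(\boldsymbol\mu)$.

*Proof:* Assume $\Phi_{\boldsymbol\mu}(\mathbf X)>-\infty$, so that the blocks with $\omega_\ell>0$ have a joint density. Let $\mathcal V_r$ be the event that $\|\mathbf X\|_1\le r$ and all entries of these blocks are at least $1/r$. Its probability $p_r$ tends to one. We have
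$$
\mathsf h(\mathbf U_{1:\ell})\le\mathsf H(1_{\mathcal V_r})+p_r\mathsf h(\mathbf U_{1:\ell}\mid\mathcal V_r)+(1-p_r)\mathsf h(\mathbf U_{1:\ell}\mid\mathcal V_r^c).
$$
The conditional second moment on $\mathcal V_r^c$ is $O(1/(1-p_r))$, so the last term is at most $o(1)$. Together with dominated convergence for $\widetilde G_\ell$, this shows that conditioning on $\mathcal V_r$ lowers (17) by at most $o(1)$.

Multiply the conditioned input by $p_r$ to obtain a feasible input $\mathbf X'$. In (9), this changes the entropies by $O(|\log p_r|)$ and does not decrease any $G_\ell$.

Finally, let $\mathbf X_0$ be independent and uniform on a small closed cube in the interior of $\mathcal X$ on which $\|\mathbf x\|_1<1$. The input $(1-\theta)\mathbf X'+\theta\mathbf X_0$ is regular. Its joint image entropies are at least those of $(1-\theta)\mathbf X'$, and its values $\mathsf E\,G_\ell$ converge to those of $\mathbf X'$ by uniform continuity. Let $\theta\to0$ and then $r\to\infty$. ∎

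We now prove the proposition. Since $\rho(\bar{\mathbf x})\ge c\|\bar{\mathbf x}\|_1$ for some $c>0$, (16) shows that the integrals in (10) converge. Let $q$ be the density on $\mathbb A\mathcal X$ whose successive conditional densities are
$$
\exp\{(\psi_\ell+G_\ell-\psi_{\ell-1})/\omega_\ell\}.
$$
If $\bar{\mathbf X}$ has a density $p$ on $\mathbb A\mathcal X$ and finite mean, telescoping gives
$$
\Phi_{\boldsymbol\mu}(\mathbf X)-\nu\,\mathsf E\rho(\bar{\mathbf X})=\psi_0-\sum_\ell(\omega_\ell-\omega_{\ell+1})\,\mathsf D(p_{1:\ell}\|q_{1:\ell}).
$$
Conditioning $q$ on increasing bounded sets makes all these divergences tend to zero. Thus the supremum of the left side is $\psi_0$.

Choosing a minimizer in the definition of $\rho$ shows that an image law comes from a feasible input exactly when $\mathsf E\rho\le1$. The functional (17) is concave in that law, and $\mathbf X_0$ satisfies the constraint strictly. Lagrange duality and Lemma 3 give the claim. The multiplier $\nu=0$ is covered by the limit $\nu\downarrow0$. ∎

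## Appendix C: Derivation of the Capacity Results

By passing to subsequences, we may assume that all $\boldsymbol\mu^{(j)}$ have the same ordering. We suppress $j$ until limits are taken.

### A. Proof of Theorem 1

We use the successive form of Marton's scheme [19], [20, Ch. 8]. Let $V_{1:K}$ be jointly distributed with a feasible input, with all informations below finite. Then
$$
\mathsf C_{\boldsymbol\mu}\ge\sum_k\mu_k\big[\mathsf I(V_k;\mathbf Y_k)-\mathsf I(V_k;V_{1:k-1})\big]. \tag{18}
$$

For finite alphabets, the encoder selects from the bin of each message a codeword jointly typical with those already selected. It then selects a jointly typical input sequence, sending zero if any step fails. The covering and packing lemmas give (18). A receiver with a negative bracket can be dropped without decreasing the other brackets.

For general alphabets, quantize the auxiliaries and outputs, and approximate $\mathbf X$ from below by finite-valued inputs with strict power slack. Quantization does not increase the subtracted terms. The positive terms are lower semicontinuous under weak convergence, so (18) persists.

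*Construction.* Discard receivers of weight zero. Partition each image space $\mathfrak R^{d_\ell}$ into cubes of a small fixed side $\tau$, and let $S_\ell$ identify the cube containing $\bar{\mathbf X}_\ell$. Only finitely many cubes occur. In each, choose a reference point in the support and a positive definite allocation for the Fisher matrices at that point.

Consider one cluster, with dimension $d$, largest weight $\omega$, and members numbered $1,\dots,m$. For each of its cubes, define the nested subspaces
$$
\mathcal Z_i=\Big\{(\mathbf z_1,\dots,\mathbf z_m)\in\mathfrak R^{md}:\ \sum_{a\le i}\mathbb B_a^{1/2}\mathbf z_a=\mathbf 0,\ \ \mathbf z_a=\mathbf 0\text{ for }a>i\Big\}.
$$
The dimension of $\mathcal Z_i$ is $(i-1)d$. Let $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_m)$ be a sum of independent centered Gaussian vectors, one for each $i\ge2$. The $i$th is isotropic on $\mathcal Z_i\cap\mathcal Z_{i-1}^\perp$, with variance $\mu_i/\omega$ per dimension. Given $S_\ell$, this dither is independent of the input and of the other clusters' dithers. Member $i$ receives the auxiliary
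$$
V_i=(S_\ell,\mathbf T_i),\qquad\mathbf T_i=\sqrt{\mathcal E}\,\mathbb B_i^{1/2}\bar{\mathbf X}_\ell+\boldsymbol\xi_i.
$$

Entropies of the auxiliaries are taken with respect to counting measure times Lebesgue measure. The right side of (18) is then
$$
\sum_k(\mu_k-\mu_{k+1})\,\mathsf h(V_{1:k})-\sum_k\mu_k\,\mathsf h(V_k\mid\mathbf Y_k). \tag{19}
$$

*The first sum.* The projection of $\mathbf T_{1:i}$ onto $\mathcal Z_i$ contains only dither. On the orthogonal complement, $\sqrt{\mathcal E}\bar{\mathbf X}_\ell$ enters through a linear map with Jacobian $\sqrt{\det\mathbb M_i}$. Define
$$
\kappa_{\ell,i}=\tfrac12\mathsf E\log\det\mathbb M_i+\frac d2\sum_{a=2}^i\log\frac{2\pi e\mu_a}\omega.
$$
Suppose receivers $1,\dots,k$ meet clusters $1,\dots,r$ and include $i_\ell$ members of cluster $\ell$. Given $S_{1:r}$, apply the chain rule to the dither-only projections first, and then condition the remaining entropy on all the dithers of these clusters. Since $\mathsf H(S_{1:r})+\mathsf h(\bar{\mathbf X}_{1:r}|S_{1:r})=\mathsf h(\bar{\mathbf X}_{1:r})$, we obtain
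$$
\mathsf h(V_{1:k})\ge\mathsf h(\sqrt{\mathcal E}\,\bar{\mathbf X}_{1:r})+\sum_{\ell\le r}\kappa_{\ell,i_\ell}. \tag{20}
$$
In particular, the subtracted informations in (18) are finite. In (19), the total coefficient of $\kappa_{\ell,i}$ is the within-cluster weight difference $\alpha_i$.

*The second sum.* Let $\widehat{\mathbf X}_i$ be the estimator of member $i$ from Lemma 2. It is consistent, and cube boundaries have probability zero. Fano's inequality therefore gives $\mathsf H(S_\ell|\mathbf Y_i)=o(1)$.

Put $\mathbf e_i=\mathbf T_i-\sqrt{\mathcal E}\,\mathbb B_i^{1/2}\widehat{\mathbf X}_i$. The allocation constraint and the continuity of the Fisher matrices give
$$
\sum_i\mathsf E\|\mathbf e_i\|^2\le d\sum_{i\ge2}\frac{\mu_i}\omega+d+\epsilon_\tau+o(1),
$$
where $\epsilon_\tau\to0$ as $\tau\to0$. Both error terms are uniform in the allocations. Apply $\mathsf h(\mathbf e)\le\frac d2\log(2\pi v)+\mathsf E\|\mathbf e\|^2/(2v)$ with $v=\mu_i/\omega$. This yields
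$$
\sum_i\mu_i\,\mathsf h(V_i\mid\mathbf Y_i)\le\frac d2\sum_{i=1}^m\mu_i\log\frac{2\pi e\mu_i}\omega+O(\epsilon_\tau)+o(1). \tag{21}
$$

Insert (20) and (21) into (19). The logarithmic weight terms with $i\ge2$ cancel, leaving $-\frac{\omega d}2\log(2\pi e)$ for each cluster. Taking the supremum over allocations gives
$$
\Delta_{\boldsymbol\mu}(\mathcal E)\ge\sum_\ell\big[\omega_\ell\mathsf h(\bar{\mathbf X}_\ell|\bar{\mathbf X}_{1:\ell-1})+\mathsf E\,G_\ell(\mathbf c_{S_\ell})\big]-O(\epsilon_\tau)-o(1),
$$
where $\mathbf c_{S_\ell}$ is the reference point. Let $j\to\infty$ and then $\tau\to0$, using the continuity of $G$. ∎

### B. Proof of Theorem 2

We begin with a time-varying Gaussian inequality. Its proof follows the channel-enhancement method of [10]. Building the enhanced channel from the dual problem is an idea of Mohseni and Cioffi [21].

**Lemma 4.** Let $1=\mu_1\ge\dots\ge\mu_m\ge0$, and let $(W_{1:m},\bar{\mathbf X}^N)$ be finite-valued with any joint law. Let $\widetilde{\mathbf Y}_{k,t}$ equal $\bar{\mathbf X}_t\in\mathfrak R^d$ plus independent $\mathcal N(\mathbf 0,\mathbb J_{k,t}^{-1})$ noise. Then
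$$
\sum_k\mu_k\mathsf I(W_k;\widetilde{\mathbf Y}_k^N|W_{1:k-1})\le\sum_t\Big[\mathsf h(\bar{\mathbf X}_t+\boldsymbol\Omega_t)+G(\boldsymbol\mu;\mathbb J_{1:m,t})-\frac d2\log(2\pi e)\Big]
$$
for some independent Gaussian vectors $\boldsymbol\Omega_t$ with covariances at most $\mathbb J_{1,t}^{-1}$.

*Proof:* Discard zero weights and choose an optimal allocation at each time. Let
$$
\mathbf Q_{k,t}=\bar{\mathbf X}_t+\sum_{a\ge k}\boldsymbol\Omega_{a,t},\qquad\boldsymbol\Omega_{a,t}\sim\mathcal N(\mathbf 0,\alpha_a\mathbb M_{a,t}^{-1}),
$$
with independent noises. By (7), $\widetilde{\mathbf Y}_k^N$ is a degraded version of $\mathbf Q_k^N$, so we may replace it by $\mathbf Q_k^N$.

For independent $n$-dimensional vectors, the EPI states that $e^{2\mathsf h(A+B)/n}\ge e^{2\mathsf h(A)/n}+e^{2\mathsf h(B)/n}$. With the weighted arithmetic–geometric mean inequality, it gives, for $a,b>0$,
$$
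(a+b)\mathsf h(A+B)\ge a\mathsf h(A)+b\mathsf h(B)+\tfrac n2\big[(a+b)\log(a+b)-a\log a-b\log b\big].
$$
Apply this for each value of $W_{1:k}$, with $A=\mathbf Q_{k+1}^N$, $B=\boldsymbol\Omega_k^N$, $a=\mu_{k+1}$, and $b=\alpha_k$. Writing $\varphi(v)=v\log(2\pi ev)$, we obtain
$$
\mu_{k+1}\mathsf h(\mathbf Q_{k+1}^N|W_{1:k})-\mu_k\mathsf h(\mathbf Q_k^N|W_{1:k})\le\frac{\alpha_k}2\sum_t\log\det\mathbb M_{k,t}-\frac{Nd}2\big[\varphi(\mu_k)-\varphi(\mu_{k+1})\big].
$$
This is trivial when $\alpha_k=0$. For $k=m$, it follows from $\mathsf h(\mathbf Q_m^N|W_{1:m})\ge\mathsf h(\boldsymbol\Omega_m^N)$. Sum over $k$ and add $\mathsf h(\mathbf Q_1^N)\le\sum_t\mathsf h(\mathbf Q_{1,t})$. The covariance claim is (7) with $k=1$. ∎

*Step 1: Cells.* For each $j$, choose a code whose weighted rate is within $1/j$ of capacity and whose Fano terms are below $1/j$ per symbol. Let $\mathbf X^{(j)}$ be its input at a uniformly random time. These inputs are feasible, hence tight. Pass to a subsequence that attains the limit superior and along which they converge weakly. The limit $\mathbf X$ is feasible by Fatou's lemma.

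Partition each image orthant into cells of side $\delta=\mathcal E^{-1/3}$. Let $S_\ell^N$ be the cell sequence of cluster $\ell$. Fix $\eta\in(0,1)$, and call a cell *good* if its cube of square roots meets $(\eta,1/\eta)^{d_\ell}$. The other cells are *bad*. For $k$ in cluster $\ell$, Fano's inequality gives
$$
N(R_k-1/j)\le\mathsf I(W_k;S_\ell^N|W_{1:k-1})+\mathsf I(W_k;\mathbf Y_k^N|S_\ell^N,W_{1:k-1}). \tag{22}
$$

If receivers $1,\dots,k$ meet clusters $1,\dots,r$, their first terms sum to at most $\mathsf H(S_{1:r}^N)$. Summation by parts bounds the weighted sum of all first terms by
$$
N\sum_\ell(\omega_\ell-\omega_{\ell+1})\,\mathsf H(S_{1:\ell}), \tag{23}
$$
where $S_{1:\ell}$ denotes the cells at the random time.

*Step 2: Reduction to Gaussian noise.* Fix a cluster with dimension $d$ and largest weight $\omega>0$, and condition on its cell sequence. If its members are $k_1<\dots<k_m$, put $W_i'=W_{k_{i-1}+1:k_i}$, with $k_0=0$. The second term of (22) for member $i$ is at most $\mathsf I(W_i';\mathbf Y_{k_i}^N|W_{1:i-1}')$.

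Divide each bad cell into $\lceil\delta\sqrt{\mathcal E}\rceil^d$ subcells of equal side, and reveal the subcell indices to all members. By the chain rule, conditioning on these indices costs at most $\omega d\log\lceil\delta\sqrt{\mathcal E}\rceil$ per bad time in the weighted sum.

At good times, use the couplings of Lemma 2, Part III, independently over time. At bad times, let $\widetilde{\mathbf Y}_t$ be constant. For any function $W$ of the messages and any conditional law of the messages, memorylessness gives
$$
\begin{aligned}
\mathsf I(W;\mathbf Y^N)&\le\mathsf I(W;\widetilde{\mathbf Y}^N)+\mathsf I(\bar{\mathbf X}^N;\mathbf Y^N|\widetilde{\mathbf Y}^N)\\
&\le\mathsf I(W;\widetilde{\mathbf Y}^N)+\sum_t\mathsf I(\bar{\mathbf X}_t;\mathbf Y_t|\widetilde{\mathbf Y}_t).
\end{aligned}
$$
By Lemma 2, each summand is $o(1)$ at a good time and at most $c_1$ at a bad time.

*Step 3: The contribution of each cell.* Apply Lemma 4 to the good times, with weights divided by $\omega$ and matrices $\mathcal E\mathbb J_k(\mathbf c_t)$. McKellips' bound [22] states that $\mathsf h(X+\sigma Z)\le\log(a+\sqrt{2\pi e}\,\sigma)$ when $X$ lies in an interval of length $a$ and $Z$ is independent and standard Gaussian.

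A good cell containing $\mathbf u^2$ has side lengths $2u_i\delta+O(\delta^2)$. The noise deviations are $O(\mathcal E^{-1/2})=o(\delta)$. Subadditivity of entropy thus gives
$$
\mathsf h(\bar{\mathbf X}_t+\boldsymbol\Omega_t)\le d\log\delta+\sum_i\log(2u_i)+o(1).
$$

Define $\gamma_{\ell,\eta}=\widetilde G_\ell$ on $(\eta,1/\eta)^{d_\ell}$ and $\gamma_{\ell,\eta}=\omega_\ell c_0$ elsewhere. Here $c_0$ from (16) is enlarged to exceed $Kc_1+d_\ell\log(2\sqrt{2\pi e})$ for all $\ell$. It does not depend on $\eta$. Combining the good and bad times, the weighted second terms of (22) for cluster $\ell$ total at most
$$
N\Big[\omega_\ell d_\ell\log\Big(\delta\sqrt{\tfrac{\mathcal E}{2\pi e}}\Big)+\mathsf E\,\gamma_{\ell,\eta}(\mathbf U_\ell^{(j)})+o(1)\Big], \tag{24}
$$
where $\mathbf U^{(j)}=\sqrt{\mathbb A\mathbf X^{(j)}}$. For fixed $\eta$, the error is uniform in the code and its blocklength.

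*Step 4: Passing to the limit.* Let $\widehat{\mathbf U}^{(j)}$ be uniform on the cube containing $\mathbf U^{(j)}$. Then
$$
\mathsf h(\widehat{\mathbf U}^{(j)}_{1:\ell})=\mathsf H(S_{1:\ell})+(d_1+\dots+d_\ell)\log\delta.
$$
Combining (22)–(24) gives
$$
\Delta_{\boldsymbol\mu^{(j)}}(\mathcal E_j)\le\sum_\ell(\omega^{(j)}_\ell-\omega^{(j)}_{\ell+1})\,\mathsf h(\widehat{\mathbf U}^{(j)}_{1:\ell})+\sum_\ell\mathsf E\,\gamma_{\ell,\eta}(\mathbf U_\ell^{(j)})+o(1). \tag{25}
$$
By the continuity of $G$, we may evaluate $\gamma_{\ell,\eta}$ at the limiting weights.

Both $\mathbf U^{(j)}$ and $\widehat{\mathbf U}^{(j)}$ converge weakly to $\mathbf U=\sqrt{\mathbb A\mathbf X}$, with bounded second moments. Entropy is upper semicontinuous along such sequences. To see this, write it as a first absolute moment plus a constant minus the divergence from a product Laplace density. The moments converge, and divergence is lower semicontinuous. The entropies are also bounded above, which handles coefficients tending to zero.

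By (16), $\gamma_{\ell,\eta}$ is bounded and upper semicontinuous. The limit superior of (25) is therefore at most
$$
\sum_\ell(\omega_\ell-\omega_{\ell+1})\,\mathsf h(\mathbf U_{1:\ell})+\sum_\ell\mathsf E\,\gamma_{\ell,\eta}(\mathbf U_\ell).
$$
If this is $-\infty$, there is nothing to prove. Otherwise every block with $\omega_\ell>0$ has a density. As $\eta\downarrow0$, the expression then decreases to (17), which is at most $\Psi(\boldsymbol\mu)$ by Lemma 3. ∎

### C. Proof of Theorem 3

Theorems 1 and 2 show that $\Delta_{\boldsymbol\mu^{(j)}}(\mathcal E_j)\to\Psi(\boldsymbol\mu)$ whenever $\boldsymbol\mu^{(j)}\to\boldsymbol\mu$ and $\mathcal E_j\to\infty$. Constant weight sequences give pointwise convergence. Choosing $\mathcal E_j$ to grow fast enough then shows that $\Psi$ is continuous. Compactness of $[0,1]^K$ gives uniformity in (11).

Let $\epsilon$ be the supremum of the error in (11). For large $\mathcal E$, each individual capacity exceeds $\frac14\log\mathcal E$. By homogeneity, the relative error for every nonzero $\boldsymbol\mu$ is thus at most $\theta=4\epsilon/\log\mathcal E$. Since $\mathcal C(\mathcal E)$ is closed, convex, and downward closed,
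$$
(1-\theta)\,\mathcal C(\mathcal E)\subseteq\mathcal R(\mathcal E)\subseteq(1+\theta)\,\mathcal C(\mathcal E).
$$
Its diameter is $O(\log\mathcal E)$, so the Hausdorff distance is $O(\epsilon)$. ∎

## Appendix D: Derivation of the Results for Detector Arrays

Take one cluster with $\mathbb A=\mathbb I$. Now $G$ is continuous on the compact set $\mathcal X$. This gives (16) and replaces monotonicity in the rescaling step of Lemma 3. The remaining arguments use the channel only through its weak continuity and Lemma 2. We verify that lemma, noting that Part I is needed only on compact subsets of the interior of $\mathcal X$.

*Part I.* Write $\mathbf p(\mathbf x)$ for the probability vector and $\widehat{\mathbf p}$ for the empirical distribution. Let $\widehat{\mathbf x}$ minimize $\|\sqrt{\widehat{\mathbf p}}-\sqrt{\mathbf p(\cdot)}\|$ over $\mathcal X$. The map $\sqrt{\mathbf p}$ is an injective immersion of a compact convex set, so it is bi-Lipschitz. Hence $\|\widehat{\mathbf x}-\mathbf x\|=O(\|\widehat{\mathbf p}-\mathbf p\|)$. Expanding the stationarity condition gives
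$$
\widehat{\mathbf x}-\mathbf x=\mathbb J^{-1}(D\mathbf p)^{\mathsf T}\operatorname{diag}(\mathbf p)^{-1}(\widehat{\mathbf p}-\mathbf p)+O(\|\widehat{\mathbf p}-\mathbf p\|^2),
$$
where $D\mathbf p$ is the Jacobian matrix. The linear term has covariance $\mathbb J^{-1}/\mathcal E$. The remainder has second moment $O(\mathcal E^{-2})$.

*Part II.* The divergence between the output laws at $\mathbf x$ and $\mathbf x'$ is $O(\mathcal E\|\mathbf x-\mathbf x'\|^2)$. This is bounded on each cell of side at most $\mathcal E^{-1/2}$.

*Part III.* The counts of all but one symbol are sufficient. Add independent uniform variables on $[-\frac12,\frac12)$ to them. The result is within total variation $O(\mathcal E^{-1/2})$ of the Gaussian with the multinomial mean and covariance, uniformly for probabilities bounded away from zero [23], [24].

On a cell of side $\delta=\mathcal E^{-1/3}$, freezing the covariance at $\mathbf c$ costs $O(\delta)$ in total variation. Linearizing the mean at $\mathbf c$ costs $O(\sqrt{\mathcal E}\,\delta^2)=O(\mathcal E^{-1/6})$. The resulting linear Gaussian channel has Fisher matrix $\mathcal E\mathbb J(\mathbf c)$. There are only polynomially many count vectors, so $\Lambda$ in (15) is polynomial in $\mathcal E$. Thus (8) holds, and Theorem 4 follows. ∎

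## References

[1] A. Lapidoth, S. M. Moser, and M. A. Wigger, "On the capacity of free-space optical intensity channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 10, 2009.

[2] L. Li, S. M. Moser, L. Wang, and M. Wigger, "On the capacity of MIMO optical wireless channels," *IEEE Trans. Inf. Theory*, vol. 66, no. 9, 2020.

[3] S. Yang, L. Xia, L. Li, *et al.*, "Capacity bounds and high-SNR characterization for MIMO-OWC channels under average-power constraint," arXiv:2606.29332, 2026.

[4] A. Lapidoth and S. M. Moser, "On the capacity of the discrete-time Poisson channel," *IEEE Trans. Inf. Theory*, vol. 55, no. 1, 2009.

[5] S. M. Moser, "Capacity results of an optical intensity channel with input-dependent Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.

[6] I. A. Ibragimov and R. Z. Khasminskii, "On the information in a sample about a parameter," in *Proc. 2nd Int. Symp. Inf. Theory*, 1973.

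[7] B. S. Clarke and A. R. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *J. Statist. Plann. Inference*, vol. 41, 1994.

[8] A. Chaaban, Z. Rezki, and M.-S. Alouini, "On the capacity of the intensity-modulation direct-detection optical broadcast channel," *IEEE Trans. Wireless Commun.*, vol. 15, no. 5, 2016.

[9] S. Yang, L. Li, and J. Wang, "On the capacity region of optical intensity broadcast channels," arXiv:2303.00188, 2023.

[10] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006.

[11] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, 1974.

[12] A. Lapidoth, İ. E. Telatar, and R. Urbanke, "On wide-band broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 12, 2003.

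[13] H. Kim, B. Nachman, and A. El Gamal, "Superposition coding is almost always optimal for the Poisson broadcast channel," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[14] A. El Gamal, "Capacity of the product and sum of two unmatched broadcast channels," *Probl. Inf. Transm.*, vol. 16, no. 1, 1980.

[15] A. Gohari, Y. Liu, and C. Nair, "The capacity region for classes of sum-broadcast channels," arXiv:2606.12839, 2026.

[16] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

[17] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, 2016.

[18] J. A. Adell, A. Lekuona, and Y. Yu, "Sharp bounds on the entropy of the Poisson law and related quantities," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

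[19] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 3, 1979.

[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[21] M. Mohseni and J. M. Cioffi, "A proof of the converse for the capacity of Gaussian MIMO broadcast channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 2006.

[22] A. L. McKellips, "Simple tight bounds on capacity for the peak-limited discrete-time channel," in *Proc. IEEE Int. Symp. Inf. Theory*, 2004.

[23] A. V. Carter, "Deficiency distance between multinomial and multivariate normal experiments," *Ann. Statist.*, vol. 30, no. 3, 2002.

[24] F. Ouimet, "A precise local limit theorem for the multinomial distribution and some applications," *J. Statist. Plann. Inference*, vol. 215, 2021.
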